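\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\tr}{\tilde{\rho}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title{\LARGE \bf Crowd Evacuation using Navigation Velocity Fields:\\
A Counterexample and a Conditional Local Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng et al.\ (2022) proposed a backstepping controller with which a few robots guide a crowd density.
Their main theorem asserts that the density error and the velocity error vanish exponentially.
We show that this theorem is false, so it has no proof at full strength.
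For every number of robots, we construct a smooth global closed-loop solution, with constant positive gains and a time-varying diffusion, whose velocity error stays away from zero.
For a non-interacting crowd with constant positive diffusion and a smooth, positive, non-uniform target, no robot motion makes both errors vanish.
We then give short proofs of weaker statements, for smooth data and for solutions that exist for all time.
With nonnegative robot gains, the density error tends to zero.
Both errors decay exponentially if they start small, the gains and the density are bounded away from zero, the diffusion is time-independent, and robots at distinct positions can generate exactly the field that holds the target at rest.
The last condition requires a spatially varying diffusion.
\end{abstract}

\section{Introduction}

Robots that carry direction signs may help a crowd leave a dangerous area.
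When the crowd is described by a density, the state to be controlled is infinite-dimensional, whereas a team of $n$ robots has only $3n$ degrees of freedom.
This paper examines which convergence guarantees survive that mismatch.

Density feedback is well understood when the whole velocity field is an input.
Eren and A\c{c}\i kme\c{s}e chose the field so that the density error solves a heat equation \cite{eren}.
Zheng, Han, and Lin studied the robustness of such laws to estimation errors \cite{transport}.
Emerick et al.\ identified limitations of laws that use no derivatives of the density \cite{emerick}.

Indirect control is more restrictive.
Maffettone et al.\ showed that a continuum of leaders can hold diffusing followers at a target only under a feasibility condition \cite{maffettone}; see also the survey \cite{dibernardo}.
For finitely many robots, Zheng et al.\ \cite{zheng} used backstepping \cite{krstic} to make the robots' field track a density feedback law.
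Their main result, \cite[Theorem 4]{zheng}, asserts exponential convergence with no feasibility condition.
They note that convergence can be lost when large inputs are ruled out, but maintain that otherwise a single robot suffices.
A sequel \cite{sequel} treats a different, hydrodynamic model, about which we make no claim.
We know of no other proof of \cite[Theorem 4]{zheng} and of no earlier correction.

{\bf Contribution statement:}
We do not give a simpler proof of \cite[Theorem 4]{zheng} at full strength, because the statement is false.
Under the regularity conditions of Assumption~\ref{as:data}, we prove the following instead.
\begin{itemize}
\item For every $n$, the conclusion fails on a smooth global solution with constant positive gains and a suitably chosen time-varying diffusion (Theorem~\ref{thm:counter}).
\item With no interaction, constant positive diffusion, and a non-uniform target, it fails for every $n$ and every robot motion (Theorem~\ref{thm:obstruction}).
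\item On any global solution with nonnegative robot gains, the density error tends to zero. No rate is claimed here (Theorem~\ref{thm:density}).
\item For time-independent diffusion and a target matched by robots at distinct positions, the exponential conclusion holds on global solutions whose errors start small and whose gains and density are bounded away from zero (Theorem~\ref{thm:exp}).
\end{itemize}

The Lyapunov function and the cancellation in its derivative come from \cite{zheng}.
Our matching condition is a finite-robot analogue of feasibility in \cite{maffettone}.
Deriving a rate from a gradient inequality is the method of Polyak \cite{polyak} and \L ojasiewicz \cite{loj}.
The counterexample uses the classical Helmholtz decomposition.

\section{Preliminaries}

\subsection{Notations}
Throughout, $\Omega\subset\mathbb{R}^2$ is a bounded convex domain.
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\Omega)$.
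Let $e_1,e_2$ be the standard basis, $e(\theta)=(\cos\theta,\sin\theta)$, and $\curl F=\partial_1F_2-\partial_2F_1$.
The kernel is the one adopted in \cite{zheng}:
\begin{align*}
\bar K(\xi)=c\exp(-|\xi|^2/\eta),\qquad c,\eta>0.
\end{align*}
The letter $C$ denotes positive constants that do not depend on time and may change from line to line.

\subsection{Standard tools}
Poincar\'e's inequality states that $\|f\|\le C\|\nabla f\|$ for all $f\in H^1(\Omega)$ with zero mean.
Barbalat's lemma \cite[Lemma 8.2]{khalil} states that an integrable, uniformly continuous function on $[0,\infty)$ tends to zero.
We also need the classical independence of exponential polynomials.

\begin{lemma}\label{lem:indep}
Let $p_1,\dots,p_m\in\mathbb{R}^2$ be distinct, and let $P_1,\dots,P_m$ be scalar or vector polynomials.
If $\sum_kP_k(x)\bar K(x-p_k)=0$ on $\Omega$, then every $P_k$ is zero.
\end{lemma}

\begin{proof}
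It suffices to treat scalars.
By analyticity, the sum vanishes on $\mathbb{R}^2$.
Fix $y$, and choose $d$ so that the numbers $p_k\cdot d$ are distinct.
Setting $x=y+\tau d$ and removing a common factor gives
\begin{align*}
\sum_kP_k(y+\tau d)\,\bar K(y-p_k)\exp(2\tau p_k\cdot d/\eta)=0.
\end{align*}
If some terms were not identically zero in $\tau$, the one with the largest $p_k\cdot d$ would dominate as $\tau\to\infty$.
Hence $P_k(y)=0$ for all $k$.
\end{proof}

\section{Problem formulation}

We restate the setting of \cite{zheng} with zero avoidance velocity, as its main theorem assumes.
Robot $i$ has a position $R_i$ and a sign angle $\theta_i$.
We collect these $3n$ coordinates in $q$, which ranges over the compact set $Q=(\bar\Omega\times\mathbb{R}/2\pi\mathbb{Z})^n$.
The input is $\dot q$.
The navigation field and its derivatives are
\begin{align*}
v_r(q)=\sum_{i=1}^n\bar K(\cdot-R_i)\,e(\theta_i),\qquad D_j=\frac{\partial v_r}{\partial q_j}.
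\end{align*}
Given an interaction potential $W$ and a diffusion coefficient $\sigma(x,t)$, the crowd density $\rho$ has the flux
\begin{align*}
J=(\nabla W*\rho+v_r)\rho-\nabla(\sigma\rho),
\end{align*}
where the convolution is taken over $\Omega$.
The equation $\partial_t\rho=-\nabla\cdot J$ with no flux through $\partial\Omega$ reads
\begin{align}\label{eq:weak}
\ip{\partial_t\rho}{\chi}=\ip{J}{\nabla\chi},\qquad\forall\chi\in H^1(\Omega).
\end{align}

For a target $\rho_*$ and a gain $\alpha(x,t)$, set $\tr=\rho-\rho_*$ and
\begin{align}
v_d&=\frac{\nabla(\sigma\rho)-\alpha\nabla\tr}{\rho}-\nabla W*\rho,\label{eq:vd}\\
\tv&=v_r-v_d=\frac{J+\alpha\nabla\tr}{\rho}.\label{eq:tv}
\end{align}
The Lyapunov function, called $V_2$ in \cite{zheng}, is
\begin{align*}
V=\tfrac12\|\tr\|^2+\tfrac12\|\tv\|^2.
\end{align*}
Define $g\in\mathbb{R}^{3n}$ and $b\in\mathbb{R}$ by
\begin{align*}
g_j=\ip{\tv}{D_j},\qquad b=\ip{\tv}{\rho\nabla\tr-\partial_tv_d}.
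\end{align*}
The controller \cite[(8)--(9)]{zheng} is then
\begin{gather}
\dot q_j=-k_jg_j-\lambda_j\,b/g_j,\label{eq:control}\\
\textstyle\sum_j\lambda_j=1,\qquad\lambda_j=0\ \text{ whenever }g_j=0,\label{eq:weights}
\end{gather}
where a fraction with $\lambda_j=0$ is read as zero.
In the notation of \cite{zheng}, $(k_j,\lambda_j)$ is $(k_{ui},\beta_{il})$ for a position coordinate and $(k_{\omega i},\gamma_i)$ for an angle.
Likewise, $D_j$ is a column of $-K^i_\xi$, or $K^i_\theta$.
The gains $k_j$ and the weights $\lambda_j$ may depend on time.

Regularity is left implicit in \cite{zheng}. We fix it as follows.

\begin{assumption}\label{as:data}
$W$ is smooth on $\mathbb{R}^2$, and $\rho_*$ is a smooth positive probability density on $\bar\Omega$.
The functions $\sigma\ge0$ and $\alpha\ge\alpha_0>0$ are smooth on $\bar\Omega\times[0,\infty)$, and $\sigma,\nabla\sigma,\alpha,\nabla\alpha$ are bounded.
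\end{assumption}

\begin{definition}
A \emph{trajectory} on $[0,T)$ consists of configurations $q(t)\in Q$ and positive probability densities $\rho(t)\in H^1\cap L^\infty$.
We require that $q$ and the $L^2$-valued maps $\rho$ and $v_d$ be locally absolutely continuous, and that \eqref{eq:weak} hold for a.e.\ $t$.
It is a \emph{closed-loop solution} if \eqref{eq:control} and \eqref{eq:weights} also hold for a.e.\ $t$.
It is \emph{global} if $T=\infty$.
\end{definition}

Assumption~\ref{as:data} is in force from now on, and relations involving time derivatives are meant for a.e.\ $t$.
The statement under examination is the following.

\begin{claim}[Theorem 4 of \cite{zheng}]\label{claim}
Suppose $\sum_ik_{ui}>0$ and $\sum_ik_{\omega i}>0$.
Under \eqref{eq:control} and \eqref{eq:weights}, $\|\tr\|$ and $\|\tv\|$ tend to zero exponentially, with $V$ as a Lyapunov certificate.
\end{claim}

\section{Control analysis}

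We begin with the derivative of $V$.
Take $\chi=\tr$ in \eqref{eq:weak} and use $J=\rho\tv-\alpha\nabla\tr$.
On any trajectory, this gives
\begin{align}\label{eq:open}
\dot V=-\int_\Omega\alpha|\nabla\tr|^2dx+b+g\cdot\dot q.
\end{align}
On a closed-loop solution, the fractions in \eqref{eq:control} cancel $b$, so
\begin{align}\label{eq:dissipation}
\dot V=-\int_\Omega\alpha|\nabla\tr|^2dx-\sum_jk_jg_j^2.
\end{align}

The argument in \cite{zheng} has two gaps at this point.
First, it writes $\int_\Omega(\tv\cdot D_j)^2dx$ in place of $g_j^2=(\int_\Omega\tv\cdot D_j\,dx)^2$.
Second, it infers $g\ne0$ from $\tv\ne0$, although a nonzero field can be orthogonal to $3n$ given fields.
Step I below derives what \eqref{eq:dissipation} implies for $\tr$, and step II treats $\tv$.

\subsection{Backstepping analysis: step I}

\begin{theorem}\label{thm:density}
On a closed-loop solution with all $k_j\ge0$, $V$ is nonincreasing.
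If the solution is global, then $\|\tr\|\to0$.
\end{theorem}

\begin{proof}
By \eqref{eq:dissipation}, $V$ is nonincreasing and $\int_0^T\|\nabla\tr\|^2dt\le V(0)/\alpha_0$.
Let $T=\infty$.
Since $\tr$ has zero mean, $y=\|\tr\|^2$ is integrable by Poincar\'e's inequality.
The fields $v_r$ and $\nabla W*\rho$ are uniformly bounded, so
\begin{align*}
\|J\|\le C(\|\rho\|+\|\nabla\rho\|)\le C(1+\|\nabla\tr\|).
\end{align*}
Hence $|\dot y|=2|\ip{J}{\nabla\tr}|\le C(1+\|\nabla\tr\|^2)$, which is a constant plus an integrable function.
Thus $y$ is uniformly continuous, and Barbalat's lemma gives $y\to0$.
\end{proof}

\subsection{Backstepping analysis: step II}

In this step, $\sigma$ does not depend on time.
The navigation field under which $\rho_*$ has zero flux is
\begin{align}\label{eq:vstar}
v_*=\nabla(\sigma\rho_*)/\rho_*-\nabla W*\rho_*.
\end{align}
Put $w(q)=v_r(q)-v_*$.
We say that $q\in Q$ \emph{matches} the target if $w(q)=0$, and that the target is \emph{matched} if such a $q$ exists.
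The next lemma compares $\tv$ with $w$, which depends on only $3n$ variables.

\begin{lemma}\label{lem:compare}
Let $\sigma$ be time-independent.
\begin{itemize}
\item[(a)] For each $\epsilon>0$ there is $\delta>0$ such that, at any time on any trajectory, $V<\delta$ implies $\|w(q)\|<\epsilon$.
\item[(b)] If $\rho\ge\rho_0>0$, then $\|\tv-w\|\le C\|\nabla\tr\|/\rho_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\tv-w=v_*-v_d$, \eqref{eq:vd} and \eqref{eq:vstar} give
\begin{align}
\rho(\tv-w)&=(\alpha-\sigma)\nabla\tr+r,\label{eq:key}\\
r&=\tr\,(v_*-\nabla\sigma+\nabla W*\rho)+\rho_*\nabla W*\tr.\nonumber
\end{align}
Here $\|r\|\le C\|\tr\|$, so (b) follows from Poincar\'e's inequality.

If (a) fails, there is a sequence of states with $V\to0$ and $\|w(q)\|\ge\epsilon$.
By compactness we may assume $q\to\bar q$.
Pair \eqref{eq:key} with $\psi\in C_c^\infty(\Omega;\mathbb{R}^2)$.
The left side tends to $-\ip{\rho_*w(\bar q)}{\psi}$, because both of its factors converge in $L^2$.
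The right side equals
\begin{align*}
-\ip{\tr}{\nabla\cdot((\alpha-\sigma)\psi)}+\ip{r}{\psi},
\end{align*}
which tends to zero.
Thus $w(\bar q)=0$, a contradiction.
\end{proof}

Matching is therefore necessary for convergence, whatever controller is used.

\begin{theorem}\label{thm:obstruction}
Let $\sigma$ be time-independent and let $n\ge1$.
\begin{itemize}
\item[(a)] If the target is not matched, there is $\delta>0$ such that $V\ge\delta$ at all times on all trajectories.
\item[(b)] If $\sigma$ is constant, a matched target has $v_*=0$.
In particular, if $W=0$ and $\sigma>0$ is constant, then (a) applies to every non-uniform target.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), take $\epsilon=\min_Q\|w\|>0$ in Lemma~\ref{lem:compare}(a).

For (b), note that $v_*=\nabla(\sigma\log\rho_*-W*\rho_*)$ has zero curl.
Suppose $v_r(q)=v_*$.
Group the robots by position to write $v_r=\sum_p\bar K(x-p)a_p$, with distinct points $p$ and vectors $a_p\in\mathbb{R}^2$.
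Then $\curl v_r=0$ reads
\begin{align*}
\sum_p\bar K(x-p)\big[(x_1-p_1)a_{p,2}-(x_2-p_2)a_{p,1}\big]=0.
\end{align*}
By Lemma~\ref{lem:indep}, every $a_p$ is zero, so $v_*=0$.
If $W=0$ and $\sigma>0$, this means $\nabla\rho_*=0$.
\end{proof}

For matched targets, a rate comes from the function $E(q)=\frac12\|w(q)\|^2$, whose gradient has the entries $\ip{w}{D_j}$.

\begin{lemma}\label{lem:gradient}
Suppose the target is matched by a configuration $q_*$ with pairwise distinct positions.
Then there are $\epsilon,C>0$ such that, for $q\in Q$,
\begin{align}\label{eq:gradient}
\|w(q)\|<\epsilon\ \Longrightarrow\ \|w(q)\|\le C|\nabla E(q)|.
\end{align}
\end{lemma}

\begin{proof}
Let $\bar q$ be any matching configuration.
Lemma~\ref{lem:indep}, applied to $v_r(q_*)-v_r(\bar q)=0$, shows that all $n$ positions of $q_*$ occur in $\bar q$.
So $\bar q$ also has distinct positions.
A linear combination of the fields $D_j(\bar q)$, with coefficients $a_i\in\mathbb{R}^2$ and $\tau_i\in\mathbb{R}$, has the form
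\begin{align*}
\sum_i\bar K(x-R_i)\Big[\tfrac2\eta\big((x-R_i)\cdot a_i\big)e(\theta_i)+\tau_ie'(\theta_i)\Big].
\end{align*}
By Lemma~\ref{lem:indep} and $e\perp e'$, it vanishes only if all $a_i$ and $\tau_i$ do.
Hence the Gram matrix $\Gamma$ of the $D_j(\bar q)$ is invertible.
Near $\bar q$,
\begin{align*}
\|w(q)\|&=O(|q-\bar q|),\\
\nabla E(q)&=\Gamma(q-\bar q)+O(|q-\bar q|^2),
\end{align*}
so $\|w\|\le C|\nabla E|$ on an open neighborhood of $\bar q$.
Finitely many such neighborhoods cover the compact set $\{w=0\}$.
On the rest of $Q$, $\|w\|$ is at least some $\epsilon>0$.
\end{proof}

We can now state the corrected form of Claim~\ref{claim}.
Its proof keeps the full dissipation $\|\nabla\tr\|^2$, which \cite{zheng} weakens to $\|\tr\|^2$, and uses it to bound the part of $\tv$ that $g$ does not detect.

\begin{theorem}\label{thm:exp}
Let $\sigma$ be time-independent, and let the target be matched by a configuration with pairwise distinct positions.
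Then there is $\delta>0$ with the following property.
On any global closed-loop solution with $\inf_{j,t}k_j>0$ and $\inf_{x,t}\rho>0$, the errors $\|\tr\|$ and $\|\tv\|$ both tend to zero exponentially if and only if $V(t_0)<\delta$ for some $t_0$.
In that case $\dot V\le-\kappa V$ for $t\ge t_0$, with some $\kappa>0$.
\end{theorem}

\begin{proof}
Take $\epsilon$ from Lemma~\ref{lem:gradient} and then $\delta$ from Lemma~\ref{lem:compare}(a).
Necessity is clear.
If $V(t_0)<\delta$, then $V<\delta$, and hence $\|w\|<\epsilon$, for all $t\ge t_0$.
The $D_j$ are uniformly bounded, so $|\nabla E-g|\le C\|\tv-w\|$.
By \eqref{eq:gradient} and Lemma~\ref{lem:compare}(b),
\begin{align*}
\|\tv\|&\le C|\nabla E|+\|\tv-w\|\\
&\le C\big(|g|+\|\tv-w\|\big)\le C\big(|g|+\|\nabla\tr\|\big).
\end{align*}
Poincar\'e's inequality and \eqref{eq:dissipation} now give
\begin{align*}
V\le C\big(|g|^2+\|\nabla\tr\|^2\big)\le-C\dot V,
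\end{align*}
which is the assertion.
\end{proof}

\subsection{Discussion}

Theorem~\ref{thm:exp} is much weaker than Claim~\ref{claim}.
In particular, robots at distinct positions generate a nonzero field by Lemma~\ref{lem:indep}, so its hypothesis excludes constant $\sigma$ by Theorem~\ref{thm:obstruction}(b).
If positions may coincide, the same proof gives an algebraic rate.

\begin{proposition}\label{prop:loj}
Let $\sigma$ be time-independent and the target matched.
There are $\delta,\nu>0$ such that $V=O(t^{-\nu})$ on every global closed-loop solution with $\inf k_j>0$, $\inf\rho>0$, and $V(t_0)<\delta$ for some $t_0$.
\end{proposition}

\begin{proof}
The \L ojasiewicz inequality \cite{loj} states that, near a zero of a real-analytic function $E$, one has $|E|^\vartheta\le C|\nabla E|$ for some $\vartheta\in(0,1)$.
Our $E$ is analytic, and $\vartheta$ may be increased where $E\le1$.
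The covering argument of Lemma~\ref{lem:gradient} therefore gives \eqref{eq:gradient} with $|\nabla E|^s$ in place of $|\nabla E|$, for some $s=1/(2\vartheta)<1$.

Put $\mathcal D=|g|^2+\|\nabla\tr\|^2$.
The proof of Theorem~\ref{thm:exp}, with $\delta\le1$, yields $V\le C(\mathcal D^s+\mathcal D)$ for $t\ge t_0$.
Treating $\mathcal D\le1$ and $\mathcal D>1$ separately, we get $V^{1/s}\le C\mathcal D\le-C\dot V$.
Integration gives the result with $\nu=s/(1-s)$.
\end{proof}

All our convergence results assume that the solution is global.
This can fail for every initial state, even if only the density error is of interest.

\begin{proposition}\label{prop:narrow}
Fix $n$, $W$, a constant $\sigma>0$, and $x_0\in\Omega$.
Let $\rho_*$ be proportional to $\exp(-|x-x_0|^2/a^2)$.
For small enough $a>0$, no global trajectory satisfies $\|\tr\|\to0$.
Hence there is no global closed-loop solution with all $k_j\ge0$.
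\end{proposition}

\begin{proof}
Let $L$ bound $|\nabla W*\rho+v_r|$ over all states.
Choose $\chi\in C_c^\infty(\Omega)$ equal to $|x-x_0|^2$ near $x_0$, and put $f=\sigma\Delta\chi-L|\nabla\chi|$.
As $a\to0$, $\ip{\rho_*}{f}\to f(x_0)=4\sigma$, so $\ip{\rho_*}{f}>0$ for small $a$.
By \eqref{eq:weak}, $\frac{d}{dt}\ip{\rho}{\chi}\ge\ip{\rho}{f}$.
If $\|\tr\|\to0$, the bounded quantity $\ip{\rho}{\chi}$ would therefore tend to infinity.
The last assertion follows from Theorem~\ref{thm:density}.
\end{proof}

One might try to rescue Claim~\ref{claim} by replacing $b$ in \eqref{eq:control} with $b+\|\tv\|^2$; a term of this kind appears in \cite{sequel}.
For $k_j\ge0$, \eqref{eq:open} then gives $\dot V\le-\kappa V$ for as long as the solution exists.
In the situation of Theorem~\ref{thm:obstruction}(a), however, $V\ge\delta$.
The solution then cannot last beyond the time $\kappa^{-1}\log(V(0)/\delta)$.

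\section{Examples}

We construct two global closed-loop solutions.
The first refutes Claim~\ref{claim} even if the claim is read as applying only to global solutions, or only to large $n$.
The second shows that Theorem~\ref{thm:exp} is not vacuous.

\subsection{A global solution whose velocity error persists}

\begin{theorem}\label{thm:counter}
Let $n\ge1$ and $c,\eta,k,\alpha>0$ be constants, and let $W=0$.
There are an ellipse $\Omega$ and a coefficient $\sigma(x,t)\ge1$ satisfying Assumption~\ref{as:data} for which the following holds.
With the uniform target and all $k_j=k$, some smooth global closed-loop solution has bounded inputs, constant weights, and $\inf_t\|\tv\|>0$.
\end{theorem}

\begin{proof}
Let $\Omega=\{x_1^2+x_2^2/\ell^2<1\}$ with $0<\ell\le1$.
The Neumann problem on a smooth domain \cite[Ch.~5]{taylor} provides, for $l=1,2$, a unique $\phi_l\in C^\infty(\bar\Omega)$ with zero mean such that
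\begin{align}\label{eq:helmholtz}
h_l=\bar Ke_l-\nabla\phi_l\ \perp\ \nabla\chi,\qquad\forall\chi\in H^1(\Omega).
\end{align}
By uniqueness, $\phi_l$ is odd in $x_l$ and even in the other variable.
It follows that $h_l(-x)=h_l(x)$.
Also, $h_1\cdot h_2$ is odd in $x_1$, so $\ip{h_1}{h_2}=0$.
Put $A_l=\|h_l\|^2$.

\emph{Choice of the ellipse.}
We show that $0<A_1<A_2$ for small $\ell$.
First, $A_1>0$ because $\curl h_1=-\partial_2\bar K\not\equiv0$.
Next, $A_1$ is the squared distance from $\bar Ke_1$ to the gradients, and $\bar K(x_1,0)e_1$ is a gradient.
Since $\bar K(x)-\bar K(x_1,0)=O(\ell^2)$ and $|\Omega|=\pi\ell$, we have $A_1\le C\ell^5$.

The function $\psi=x_1(1-x_1^2-x_2^2/\ell^2)$ vanishes on $\partial\Omega$ and has $\|\nabla\psi\|^2\le C/\ell$.
Since $\curl h_2=\partial_1\bar K$, integration by parts gives
\begin{align*}
\|h_2\|\,\|\nabla\psi\|\ge|\ip{\psi}{\partial_1\bar K}|=\frac2\eta\int_\Omega x_1\psi\bar K\,dx\ge\frac{\ell}{C}.
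\end{align*}
Thus $A_2\ge\ell^3/C$.
These constants do not depend on $\ell$, so we can fix $\ell$ with $A_1<A_2$.

\emph{The trajectory.}
Define
\begin{align*}
\theta(t)&=\arctan\exp\big(-kn(A_2-A_1)t\big)\in(0,\pi/4],\\
\sigma(x,t)&=\sigma_0+n\big(\phi_1(x)\cos\theta(t)+\phi_2(x)\sin\theta(t)\big),
\end{align*}
with a constant $\sigma_0$ so large that $\sigma\ge1$.
Let $\rho\equiv\rho_*=1/|\Omega|$, and let $R_i\equiv0$ and $\theta_i=\theta$ for all $i$.
Then $v_r=n\bar Ke(\theta)$ and $v_d=\nabla\sigma$, so
\begin{align*}
\tv=n(h_1\cos\theta+h_2\sin\theta),\qquad J=\rho_*\tv.
\end{align*}
By \eqref{eq:helmholtz}, $J$ is orthogonal to all gradients, so \eqref{eq:weak} holds.
For the same reason, $b=-\ip{\tv}{\nabla\partial_t\sigma}=0$.

\emph{The controller.}
For a position coordinate, $D_j=-(\partial_l\bar K)e(\theta)$ is odd under $x\mapsto-x$ while $\tv$ is even.
Hence $g_j=0$.
For an angle,
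\begin{align*}
g_j=\ip{\tv}{\bar Ke'(\theta)}=n(A_2-A_1)\sin\theta\cos\theta>0.
\end{align*}
The weights $\lambda_j=0$ for positions and $\lambda_j=1/n$ for angles therefore satisfy \eqref{eq:weights} at all times.
The law \eqref{eq:control} becomes
\begin{align*}
\dot R_i=0,\qquad\dot\theta_i=-kn(A_2-A_1)\sin\theta\cos\theta,
\end{align*}
which our trajectory satisfies.
Finally,
\begin{align*}
\|\tv\|^2=n^2(A_1\cos^2\theta+A_2\sin^2\theta)\ge n^2A_1>0
\end{align*}
for all $t\ge0$.
\end{proof}

The same formulas with $\theta\equiv0$ give a time-independent $\sigma$ and a state with $\tv=nh_1\ne0$ but $g=0$.
At that state \eqref{eq:weights} has no solution, contrary to what is asserted in \cite{zheng}.

\subsection{A global solution that converges}

Let $\Omega$ be the unit disc, $n=1$, $W=0$, and $\sigma=\bar K$.
Let $\rho_*$ be proportional to $\exp(x_1)/\bar K$.
Then $v_*=\bar Ke_1$, so a robot at the origin with angle $0$ matches the target.
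Keep the robot there.
A density $\rho=\rho_*f$ then has the flux $J=-\sigma\rho_*\nabla f$.

Consider the Neumann eigenvalue problem
\begin{align*}
\ip{\sigma\rho_*\nabla\varphi}{\nabla\chi}=\mu\ip{\rho_*\varphi}{\chi},\qquad\forall\chi\in H^1(\Omega).
\end{align*}
Its eigenfunctions are smooth on $\bar\Omega$ and span a dense subspace of $H^1(\Omega)$ \cite[Ch.~5]{taylor}.
The functional $\chi\mapsto\ip{\sigma\nabla\chi}{\bar Ke_2}$ is nonzero at $\chi=x_2$, so it is nonzero at some eigenfunction $\varphi$.
This $\varphi$ is not constant, hence $\mu>0$ and $\ip{\rho_*}{\varphi}=0$.

Let $z=z_0\exp(-\mu t)$ with $z_0>0$ small, and let $\alpha$ be constant.
Then $\rho=\rho_*(1+z\varphi)$ defines a global trajectory with $\inf\rho>0$.
By \eqref{eq:tv},
\begin{align*}
\tv=\frac{zY}{1+z\varphi},\qquad Y=\frac{\alpha\nabla(\rho_*\varphi)}{\rho_*}-\sigma\nabla\varphi.
\end{align*}
Thus $g_j=z\ip{Y}{D_j}+O(z^2)$, and \eqref{eq:open} with $\dot q=0$ gives
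\begin{align*}
b/z^2=\alpha\|\nabla(\rho_*\varphi)\|^2-\mu\|\rho_*\varphi\|^2-\mu\|Y\|^2+O(z).
\end{align*}
Fix $\alpha>0$ so small that the leading term here is negative and $\ip{Y}{\bar Ke_2}\ne0$.
Note that $\bar Ke_2$ is the field $D_j$ of the angle.
For small $z_0$, the gain $k(t)=-b/|g|^2$ then stays between two positive constants.
With $k_j=k$ and $\lambda_j=g_j^2/|g|^2$, condition \eqref{eq:weights} holds and \eqref{eq:control} returns $\dot q=0$.
We have obtained a global closed-loop solution with $0<V=O(z^2)$ that meets every hypothesis of Theorem~\ref{thm:exp}.

\section{Conclusion}

The main theorem of \cite{zheng} is false for every number of robots, even when restricted to smooth global solutions with constant positive gains.
On global solutions with nonnegative robot gains, the density still converges.
For time-independent diffusion, both errors can vanish only if the target is matched.
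If it is matched at distinct positions, they vanish exponentially on global solutions that start with small errors and keep the gains and the density bounded away from zero.
We have not determined which initial states give global solutions, nor whether the rate in Proposition~\ref{prop:loj} can be improved.

\begin{thebibliography}{99}

\bibitem{eren}
U. Eren and B. A\c{c}\i kme\c{s}e, ``Velocity field generation for density control of swarms using heat equation and smoothing kernels,'' arXiv:1710.00299, 2017.

\bibitem{transport}
T. Zheng, Q. Han, and H. Lin, ``Transporting robotic swarms via mean-field feedback control,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~8, pp.~4170--4177, 2022.

\bibitem{emerick}
M. Emerick, S. P. Chhatoi, and B. Bamieh, ``On distributed control of continuum swarms: Local controllers as differential operators,'' arXiv:2604.25187, 2026.

\bibitem{maffettone}
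G. C. Maffettone, A. Boldini, M. Porfiri, and M. di Bernardo, ``Leader-follower density control of spatial dynamics in large-scale multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, 2025.

\bibitem{dibernardo}
M. di Bernardo, ``Multi-scale control of large agent populations: From density dynamics to individual actuation,'' arXiv:2603.15160, 2026.

\bibitem{zheng}
T. Zheng, Z. Yuan, M. Nayyar, A. R. Wagner, M. Zhu, and H. Lin, ``Multi-robot-assisted human crowd evacuation using navigation velocity fields,'' in \emph{Proc. 61st IEEE Conf. Decision and Control}, 2022; arXiv:2209.09795.

\bibitem{krstic}
M. Krsti\'c, I. Kanellakopoulos, and P. V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.

\bibitem{sequel}
T. Zheng, Z. Yuan, M. Nayyar, A. R. Wagner, M. Zhu, and H. Lin, ``Multi-robot-guided crowd evacuation: Two-scale modeling and control,'' arXiv:2302.14752, 2023.

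\bibitem{polyak}
B. T. Polyak, ``Gradient methods for the minimisation of functionals,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~3, no.~4, pp.~864--878, 1963.

\bibitem{loj}
S. \L ojasiewicz, ``Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels,'' in \emph{Les \'Equations aux D\'eriv\'ees Partielles}. CNRS, 1963, pp.~87--89.

\bibitem{khalil}
H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{taylor}
M. E. Taylor, \emph{Partial Differential Equations I: Basic Theory}, 2nd ed. Springer, 2011.

\end{thebibliography}

\end{document}
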